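\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[left=2cm,right=2cm,top=2.54cm]{geometry}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\risk}{\mathcal{R}_\alpha}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}
\title{KNN Density Estimation with a Locally Selected $k$: Ideal Adaptation and Exact Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $k$ nearest neighbor density estimator when $k$ is selected from the data at each point. We give one selection rule whose $\ell_\alpha$ risk, for every density, every sample size and every $\alpha\in[1,2)$, is within a constant factor of the bound obtained by balancing bias and variance at each point with knowledge of the density. There is no logarithmic factor and no remainder term. For $\alpha\geq 2$, no estimator has this property. We then consider two cases. If the support is bounded and unknown, the estimator is minimax optimal for all $\alpha\in[1,2)$. If the support is unbounded and the derivatives decay with the density, we determine the minimax rate including its logarithmic factor, and attain it without knowing the smoothness or the strength of the tail. This sharpens both the upper and the lower $\ell_1$ bound of Zhao and Lai. For regular polynomial tails, however heavy, the rate is the same as for smooth densities on a cube.
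\end{abstract}
\begin{IEEEkeywords}
Density estimation, KNN, oracle inequality, minimax rate
\end{IEEEkeywords}

\section{Introduction}

Recovering a probability density function (pdf) $f$ on $\Rd$ from $N$ independent samples is a basic step in many learning tasks. The $k$ nearest neighbor (kNN) method \cite{lq,mr} does this by measuring how large a ball around $\x$ must be in order to contain $k$ samples. Its accuracy depends on $k$, and the best value changes with $\x$. Many neighbors should be used where the pdf is large and smooth, and few should be used in the tail or near a boundary.

Zhao and Lai \cite{zl20} analyzed this method under the $\ell_1$ and $\ell_\infty$ criteria. For unbounded support, they considered the class $\Sigma_B$ of pdfs $f\leq 1$ whose gradient and Hessian are bounded by multiples of $f(1+\ln(1/f))$, and which satisfy $\Pp(f(\X)<t)\leq C_dt^\beta$. Their Theorems 3 and 4 state that
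\begin{equation}\label{eq:zl}
N^{-\min\left\{\beta,\frac{2}{d+4}\right\}}\lesssim\inf_{\hat f}\sup_{f\in\Sigma_B}\E\|\hat f-f\|_1\lesssim N^{-\min\left\{\frac{\beta}{d\beta^2+1},\frac{2}{d+4}\right\}}\ln^2N,
\end{equation}
with the upper bound given by a truncated kNN estimator that is tuned using $\beta$. The journal version \cite{zl22} lets $k$ vary with the location, and obtains the minimax exponent under $\ell_\alpha$ for pdfs with decaying Hessian. That result concerns second order smoothness and the worst pdf of the class. The same paper finds that the kNN estimator is suboptimal under $\ell_\alpha$, $\alpha>1$, when the support is bounded and unknown.

A more demanding goal is to match, for each pdf, an oracle that picks the amount of smoothing separately at each point. This idea goes back to \cite{dj,gn,lms}. At a single point, adaptation costs a logarithm \cite{lepski91}, and a factor $\ln N$ appears in the oracle inequalities for densities on unbounded domains in \cite{gl14,rrt}. The logarithm has been removed for a single global bandwidth \cite{dl96,gl11}, for dyadic piecewise polynomial estimators of bounded densities on a cube under $\ell_2$ \cite{akakpo}, and for restricted families of varying bandwidths in Gaussian white noise \cite{lepski15}.

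In this paper, we determine for which $\ell_\alpha$ criteria the pointwise tradeoff between bias and variance can be matched up to a constant for all pdfs. The answer is $\alpha<2$. One kNN estimator does so for all $\alpha\in[1,2)$ simultaneously, and no estimator does so for any $\alpha\geq2$. We are not aware of an earlier result that identifies this threshold. We then apply the upper bound to the two cases of \cite{zl20}.

In the first case, the support is bounded and unknown. For smoothness $s$, the estimator attains the minimax rate $N^{-\min\{s/(2s+d),1/(\alpha d)\}}$ for all $\alpha\in[1,2)$. After clipping, it does so for all finite $\alpha$ if $2sd>2s+d$. In these ranges, the suboptimality found in \cite{zl22} is removed.

In the second case, the pdf can approach zero. We find the minimax risk around each sufficiently regular pdf, and deduce the exact rates for a scale of classes with arbitrary smoothness. For $\Sigma_B$ with $\beta<2/(d+4)$, the $\ell_1$ rate is $N^{-\beta}(\ln N)^{d\beta/2}$, so neither side of \eqref{eq:zl} is tight.

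Section~\ref{sec:est} defines the estimator, and Section~\ref{sec:all} gives the results for arbitrary pdfs. Sections~\ref{sec:bdd} and~\ref{sec:unb} treat the two cases. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{KNN Density Estimator}\label{sec:est}

Let $\X_1,\ldots,\X_N$ be independent with pdf $f$, and let $P$ be their common distribution. We write $B(\x,h)$ for the open Euclidean ball, $|A|$ for volume and $\#T$ for cardinality. The $\ell_\alpha$ risk is
\[
\risk(\hat f,f)=\left(\E\int_{\Rd}|\hat f(\x)-f(\x)|^\alpha d\x\right)^{1/\alpha},
\]
which dominates $\E\|\hat f-f\|_\alpha$ and equals it when $\alpha=1$. We write $a\lesssim b$ if $a\leq Cb$, where $C$ depends only on $d$, $\alpha$, the parameters $m,\lambda$ below and the constants of the assumption in force. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

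Fix an integer $m\geq1$, and let $\Pi$ be the space of polynomials of degree less than $m$. Let $K\in\Pi$ satisfy $\int_{B(\mathbf 0,1)}Kq=q(\mathbf 0)$ for all $q\in\Pi$. With $\rho_k(\x)$ the distance from $\x$ to its $k$-th nearest sample, put $\hat f_1=0$ and
\begin{equation}\label{eq:knn}
\hat f_k(\x)=\frac{1}{N\rho_k^d(\x)}\sum_{i:\,\norm{\X_i-\x}<\rho_k(\x)}K\left(\frac{\X_i-\x}{\rho_k(\x)}\right),\qquad 2\leq k\leq N.
\end{equation}
This is the weighted kNN estimator studied in \cite{mr}. For $m\leq2$ the weight $K$ is constant, and \eqref{eq:knn} is the usual estimator $(k-1)/(N|B(\x,\rho_k(\x))|)$.

We select $k$ with the help of a pilot estimate. A dyadic cube is a set $2^j(\z+[0,1)^d)$ with $j\in\mathbb Z$ and $\z\in\mathbb Z^d$, and it has $2^d$ children. A \emph{tree rooted at $Q$} is a finite nonempty family of dyadic subcubes of $Q$ which contains, with each member $R$, every dyadic cube between $R$ and $Q$. For a signed measure or a function $\nu$, define
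\[
[\nu]_R=\max_\varphi\left|\int_R\varphi\,d\nu\right|,
\]
where $\varphi$ ranges over the monomials of degree less than $m$ in the coordinates that identify $R$ with $[0,1)^d$. Let $\xi=\sum_i\delta_{\X_i}$ and $n_R=\xi(R)$. Let $q_R\in\Pi$ be the polynomial that matches the sample moments on $R$, that is, $[\xi-q_R]_R=0$. The lack of fit of $q_Q$ on a subcube $R\subset Q$ is
\[
S_Q(R)=\frac{[\xi-q_Q]_R}{\sqrt{1+n_Q|R|/|Q|}}.
\]
Given a constant $\lambda$, we call $Q$ \emph{accepted} if $n_Q\geq5$, if $q_Q\geq n_Q/(2|Q|)$ on $Q$, and if
\begin{equation}\label{eq:test}
\sum_{R\in T}S_Q(R)\leq\lambda\,\#T\quad\text{for every tree $T$ rooted at $Q$.}
\end{equation}
For large $\lambda$, all sufficiently small cubes have $S_Q(R)\leq\lambda$, so \eqref{eq:test} can be checked by a finite bottom-up recursion. The estimator is computed in three steps.

(1) Let $\Omega$ be the smallest set $[-2^j,2^j)^d$, $j\in\mathbb Z$, that contains all samples. It consists of $2^d$ dyadic cubes of side $2^j$, called the roots. Put $\tilde f=0$ outside $\Omega$.

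(2) Examine cubes, starting with the roots. If $n_Q\leq4$, put $\tilde f=0$ on $Q$. If $Q$ is accepted, put $\tilde f=q_Q/N$ on $Q$. In both situations $Q$ is called \emph{final}. Otherwise, examine the children of $Q$.

(3) Let $\hat k(\x)$ be the smallest minimizer of $|\hat f_k(\x)-\tilde f(\x)|$ over $1\leq k\leq N$, and output
\begin{equation}\label{eq:final}
\hat f_*(\x)=\hat f_{\hat k(\x)}(\x).
\end{equation}

Step (2) terminates because the samples are almost surely distinct. Charging a constant for each node of a dyadic tree is the principle of dyadic CART \cite{donoho,akakpo}. Step (3) is a pointwise form of the comparison with a second estimate used in the double kernel method \cite{devroye}. The adaptation is carried out by the pilot, which itself satisfies Theorem~\ref{thm:main}, and step (3) passes it on to the kNN estimator.

\section{Arbitrary Distributions}\label{sec:all}

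In this section we make no assumption on $f$. Call a radius $h>0$ \emph{admissible} at $\x$ if $f\leq2f(\x)$ on $B(\x,h)$. Define
\begin{align}
\omega(\x,h)&=\inf_{q\in\Pi}\ \sup_{\y\in B(\x,h)}|f(\y)-q(\y)|,\nonumber\\
e_N(\x)&=\min\left\{f(\x),\ \inf_{h\text{ admissible}}\left[\omega(\x,h)+\sqrt{\frac{f(\x)}{Nh^d}}\right]\right\},\label{eq:ideal}
\end{align}
with $\inf\emptyset=\infty$. We call $e_N$ the ideal error. It is a density version of the ideal window error of \cite{gn}. For $k\asymp Nf(\x)h^d$, the two terms in brackets are the usual bias bound and the random error $f(\x)/\sqrt k$. The term $f(\x)$ is the error for $k=1$. The next proposition confirms that an oracle who knows $f$ can achieve $e_N(\x)$.

\begin{prop}\label{prop:point}
For every pdf $f$, every $N$ and every $\x$,
\[
\min_{1\leq k\leq N}\E|\hat f_k(\x)-f(\x)|^2\lesssim e_N^2(\x).
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:point}.
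\end{proof}

Our main result is that, for $\alpha<2$, knowledge of $f$ is not needed.

\begin{thm}\label{thm:main}
There is $\lambda_0=\lambda_0(d,m)$ such that the following holds for $\lambda\geq\lambda_0$. For every $\alpha\in[1,2)$, every pdf $f$ on $\Rd$ and every $N\geq1$, the estimator \eqref{eq:final} satisfies
\[
\risk(\hat f_*,f)\leq C\norm{e_N}_\alpha,
\]
where $C$ depends only on $d$, $m$, $\lambda$ and $\alpha$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

From now on, $\lambda\geq\lambda_0$ is fixed. The main difficulty in the proof is that an accepted cube may hide features of $f$ that lie far above the noise level. Condition \eqref{eq:test} and Hall's marriage theorem allow us to give each such feature its own set of ancestor cubes, whose number grows with the size of the feature. When $\alpha<2$, the random error integrated over a cube grows geometrically with the size of the cube. The largest of these ancestors therefore pays for the missed feature.

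This growth disappears at $\alpha=2$, and so does the conclusion of the theorem.

\begin{thm}\label{thm:imp}
Let $2\leq\alpha<\infty$. For all sufficiently large $N$,
\[
\inf_{\hat f}\sup_f\frac{\risk(\hat f,f)}{\norm{e_N}_\alpha}\gtrsim(\ln N)^{\frac{1}{4d\alpha}},
\]
where the infimum is over all estimators and the supremum is over compactly supported pdfs $f\leq1$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:imp}.
\end{proof}

The proof uses narrow peaks that contain enough samples for the oracle to estimate their height, but too few for an estimator to locate them. We have not optimized the exponent of $\ln N$.

Devroye and Lugosi \cite{dl00} showed that, for positive kernels on the line, no data-based bandwidth matches the actual $\ell_1$ risk of the best location dependent bandwidth. This does not conflict with Theorem~\ref{thm:main}. The actual bias may vanish by cancellation, and $\omega$ gives no credit for that.

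\section{Distributions with Bounded Support}\label{sec:bdd}

In the rest of the paper, $s\in(0,m]$ is a smoothness level unknown to the estimator, and
\[
\theta=\frac{s}{2s+d}.
\]
In this section $f$ vanishes outside an unknown bounded open set $S$. Let $\Delta(\x)$ be the distance from $\x$ to the boundary of $S$.

\begin{ass}\label{ass:bdd}
There are positive constants $f_{\min}$, $f_{\max}$, $L$ and $C_S$ such that:

(a) $f_{\min}\leq f\leq f_{\max}$ on $S$;

(b) for each $\x\in S$, some polynomial $p_\x$ of degree less than $s$ satisfies $|f(\y)-p_\x(\y)|\leq L\norm{\y-\x}^s$ on $B(\x,\Delta(\x))$;

(c) $|\{\x\in S:\Delta(\x)<t\}|\leq C_St$ for all $t>0$.
\end{ass}

The Lipschitz pdfs of \cite{zl20} correspond to $s=1$. Condition (c) is the form in which the bound on the surface area is used there.

\begin{thm}\label{thm:bdd}
Let $\Sigma_A$ be the set of pdfs that satisfy Assumption~\ref{ass:bdd} for some $S$. For $\alpha\in[1,2)$,
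\begin{equation}\label{eq:bdd}
\sup_{f\in\Sigma_A}\risk(\hat f_*,f)\lesssim N^{-\min\left\{\theta,\frac1{\alpha d}\right\}}.
\end{equation}
If $2\theta>1/d$, then $\hat f_*$ clipped to $[0,f_{\max}]$ satisfies \eqref{eq:bdd} for all $\alpha\in[1,\infty)$. Moreover, if $f_{\min}\leq1/2$, $f_{\max}\geq2$ and $C_S$ is large enough, then for all $\alpha\in[1,\infty)$,
\[
\inf_{\hat f}\sup_{f\in\Sigma_A}\risk(\hat f,f)\gtrsim N^{-\min\left\{\theta,\frac1{\alpha d}\right\}}.
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:bdd}.
\end{proof}

For $s=\alpha=1$ we recover the rate $N^{-1/(d+2)}$ of \cite{zl20}. For Lipschitz pdfs in dimension $d\geq3$, the theorem gives optimality under every finite $\alpha$ with no boundary correction. The lower bound is of a type familiar from boundary estimation \cite{kt}, and we include it to show that \eqref{eq:bdd} is exact.

\section{Distributions with Unbounded Support}\label{sec:unb}

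We now allow the pdf to approach zero. Its smoothness is measured relative to its own value, on a length scale $r(\x)\geq0$ that may vary with $\x$ and is also unknown to the estimator.

\begin{ass}\label{ass:scale}
The function $r$ is measurable. For each $\x$ with $r(\x)>0$, there is a polynomial $p_\x$ of degree less than $s$ such that, for all $\y\in B(\x,r(\x))$,
\[
f(\y)\leq Lf(\x),\qquad|f(\y)-p_\x(\y)|\leq Lf(\x)\left(\frac{\norm{\y-\x}}{r(\x)}\right)^s.
\]
\end{ass}

\subsection{Bound for each pdf}

The quantity $Nf(\x)r^d(\x)$ is the order of the number of samples that are informative about $f(\x)$. Define
\[
\Phi_N(f,r)=\int f^\alpha(\x)\min\left\{1,\left(Nf(\x)r^d(\x)\right)^{-\alpha\theta}\right\}d\x.
\]

\begin{thm}\label{thm:local}
Let $\alpha\in[1,2)$. Under Assumption~\ref{ass:scale},
\begin{equation}\label{eq:local}
\risk^\alpha(\hat f_*,f)\lesssim\Phi_N(f,r).
\end{equation}
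Moreover, let a pdf $f_0$ satisfy Assumption~\ref{ass:scale} with scale $r$ and a constant $L_0<L$. Suppose that $\{r>0\}=\{f_0>0\}$, and that for some constant $A$,
\begin{equation}\label{eq:comp}
\frac{f_0(\y)}{f_0(\x)},\ \frac{r(\y)}{r(\x)}\in[1/A,A]\quad\text{whenever }\norm{\y-\x}<r(\x).
\end{equation}
Let $\Sigma(f_0)$ be the set of pdfs with $f_0/2\leq f\leq2f_0$ that satisfy Assumption~\ref{ass:scale} with $r$ and $L$. Then for all $N$,
\[
\inf_{\hat f}\sup_{f\in\Sigma(f_0)}\risk^\alpha(\hat f,f)\asymp\sup_{f\in\Sigma(f_0)}\risk^\alpha(\hat f_*,f)\asymp\Phi_N(f_0,r).
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

The constants depend on $f_0$ and $r$ only through $L_0$ and $A$. Thus an estimator that is told $s$, $r$ and the value of $f$ within a factor of two everywhere can improve on $\hat f_*$ only by a constant.

\subsection{Exact rates under a tail condition}

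For $\tau\geq0$ and $\beta\in(0,1]$, let $\Sigma(s,\tau,\beta)$ be the set of pdfs that satisfy
\begin{equation}\label{eq:tail}
0<f\leq1,\qquad\Pp(f(\X)<t)\leq C_dt^\beta\quad\text{for all }t>0,
\end{equation}
together with Assumption~\ref{ass:scale} for $r=r_0(1+\ln(1/f))^{-\tau}$, where $r_0>0$ is a constant. The class $\Sigma_B$ of \cite{zl20} is defined by \eqref{eq:tail} and
\begin{equation}\label{eq:SB}
\norm{\nabla f}\leq C_bf\left(1+\ln\frac1f\right),\qquad\norm{\nabla^2f}_{op}\leq C_cf\left(1+\ln\frac1f\right).
\end{equation}

\begin{thm}\label{thm:rate}
Let $\alpha\in[1,2)$, $N\geq2$ and $\eta=1-(1-\beta)/\alpha$. Define
\[
\psi_N=\begin{cases}
N^{-\eta}(\ln N)^{d\tau\eta}&\text{if }\eta<\theta,\\
N^{-\theta}(\ln N)^{d\tau\theta+1/\alpha}&\text{if }\eta=\theta,\\
N^{-\theta}&\text{if }\eta>\theta.
\end{cases}
\]
Then $\sup_{f\in\Sigma(s,\tau,\beta)}\risk(\hat f_*,f)\lesssim\psi_N$. If $\beta<1$ and $L,C_d$ are large enough, then
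\[
\inf_{\hat f}\sup_{f\in\Sigma(s,\tau,\beta)}\risk(\hat f,f)\gtrsim\psi_N.
\]
Both bounds also hold for $\Sigma_B$, with $s=2$ and $\tau=1/2$ in $\psi_N$. For this class the upper bound requires $m\geq2$, and the lower bound requires $\beta<1$ and large enough $C_b,C_c,C_d$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

With $\alpha=1$, Theorem~\ref{thm:rate} replaces \eqref{eq:zl} by
\begin{equation}\label{eq:exact}
\inf_{\hat f}\sup_{f\in\Sigma_B}\E\|\hat f-f\|_1\asymp\begin{cases}
N^{-\beta}(\ln N)^{d\beta/2}&\text{if }\beta<\frac2{d+4},\\
N^{-\frac2{d+4}}(\ln N)^{1+\frac d{d+4}}&\text{if }\beta=\frac2{d+4},\\
N^{-\frac2{d+4}}&\text{if }\frac2{d+4}<\beta<1.
\end{cases}
\end{equation}
This rate is attained by the unweighted kNN formula ($m=2$) with $k=\hat k(\x)$. The tail affects $\psi_N$ only if $\alpha\leq(1-\beta)/(1-\theta)$. Since this number is less than $2$, the whole tail regime lies within the range of Theorem~\ref{thm:main}.

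\section{Examples}\label{sec:ex}

We give two analytical examples under the $\ell_1$ criterion. In both, the derivatives of each order $j$ are bounded by a multiple of $f(\x)r^{-j}(\x)$ on $B(\x,r(\x))$. Hence Assumption~\ref{ass:scale} holds with $s=m$, and \eqref{eq:local} gives
\begin{equation}\label{eq:ex}
\E\|\hat f_*-f\|_1\lesssim N^{-\theta}\int f^{1-\theta}r^{-d\theta},\qquad\theta=\frac m{2m+d}.
\end{equation}

The first example is $f(\x)\propto(1+\norm{\x}^2)^{-(d+\gamma)/2}$ with $\gamma>0$, which is a $t$ distribution up to scale. Take $r(\x)=(1+\norm\x)/2$. The integrand in \eqref{eq:ex} is of order $(1+\norm\x)^{-d-\gamma(1-\theta)}$, so the risk is $O(N^{-\theta})$ for every $\gamma>0$. In comparison, the truncated estimator of \cite{zl20} vanishes at points farther than its truncation radius from all samples. If that radius is bounded and $c$ is small, this happens with probability at least $1/2$ wherever $f<c/N$. The risk of that estimator is therefore at least of order $\Pp(f(\X)<c/N)\asymp N^{-\gamma/(d+\gamma)}$, and this exponent tends to zero with $\gamma$.

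The second example is the unbounded pdf $f(\x)\propto\norm\x^{-\gamma}e^{-\norm\x^2}$ with $0<\gamma<d$. Take $r(\x)=\min\{\norm\x,1/\norm\x\}/2$. The integral in \eqref{eq:ex} is finite because $\gamma(1-\theta)+d\theta<d$, so the risk is again $O(N^{-\theta})$.

\section{Conclusion}\label{sec:conc}

We have shown that a data-driven choice of $k$ matches the ideal pointwise tradeoff between bias and variance, up to a constant and for every pdf, under all $\ell_\alpha$ criteria with $1\leq\alpha<2$. No estimator does so for $\alpha\geq2$. For bounded and unknown support, the resulting estimator is minimax optimal without boundary correction. For unbounded support, it attains the exact minimax rate under a tail condition, and a faster rate when the tail is regular. We have not treated the $\ell_\infty$ criterion, and the value of $\lambda_0$ given by our proof is conservative. The exact price of adaptation for $\alpha\geq2$ is not determined here.

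\appendices

\section{Proof of Proposition~\ref{prop:point}}\label{app:point}

All norms on $\Pi$ are equivalent. After rescaling, there is $C_0=C_0(d,m)\geq1$ such that for all $q\in\Pi$, all balls and all dyadic cubes,
\begin{equation}\label{eq:poly}
h\sup_{B(\x,h)}\norm{\nabla q}\leq C_0\sup_{B(\x,h)}|q|,\qquad|R|\sup_R|q|\leq C_0[q]_R.
\end{equation}

\begin{lem}\label{lem:flat}
There is $c_0\in(0,1)$ such that, if $h$ is admissible at $\x$ and $\omega(\x,h)<f(\x)/60$, then $|f-f(\x)|\leq f(\x)/20$ on $B(\x,c_0h)$.
\end{lem}
\begin{proof}
Take $q\in\Pi$ with $|f-q|\leq f(\x)/60$ on $B(\x,h)$. Then $|q|\leq3f(\x)$ on this ball. By \eqref{eq:poly}, $|q-q(\x)|\leq f(\x)/60$ on $B(\x,c_0h)$ for $c_0=1/(180C_0)$. The triangle inequality completes the proof.
\end{proof}

Let $\epsilon<1/60$ be a small constant. If $e_N(\x)\geq\epsilon f(\x)$, take $k=1$. Otherwise, consider any admissible $h$ for which the bracket in \eqref{eq:ideal} is less than $\epsilon f(\x)$, and put $k=\lfloor NP(B(\x,c_0h))/2\rfloor$. We have $Nf(\x)h^d>\epsilon^{-2}$. For small $\epsilon$, Lemma~\ref{lem:flat} thus gives $k\geq3$ and $k\asymp Nf(\x)h^d$.

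Write $\rho=\rho_k(\x)$. Chebyshev's inequality gives $\Pp(\rho>c_0h)\leq2/k$. On this event $|\hat f_k(\x)|\lesssim k/(Nh^d)\lesssim f(\x)$, so its contribution to the mean squared error is $\lesssim f^2(\x)/k$.

The variable $U=P(B(\x,\rho))$ has the $\mathrm{Beta}(k,N-k+1)$ distribution. Hence $Y=(k-1)/(NU)$ has mean $1$ and variance at most $1/(k-2)$. Given $\rho$, the $k-1$ samples in $B(\x,\rho)$ are independent with pdf $f/U$ on this ball. Suppose $\rho\leq c_0h$. Since $K$ reproduces $\Pi$, the conditional mean of $\hat f_k(\x)$ is $Y(f(\x)+O(\omega(\x,h)))$. Since $U\lesssim f(\x)\rho^d$, its conditional variance is $\lesssim k/(N\rho^d)^2\lesssim Y^2f^2(\x)/k$. Therefore
\[
\E|\hat f_k(\x)-f(\x)|^2\lesssim\omega^2(\x,h)+\frac{f^2(\x)}k\lesssim\omega^2(\x,h)+\frac{f(\x)}{Nh^d}.
\]
Taking the infimum over $h$ proves the proposition.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

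The definition of $\hat k$ gives $|\hat f_*-f|\leq2|\tilde f-f|+\min_k|\hat f_k-f|$ at every point. By Proposition~\ref{prop:point}, it suffices to show that
\begin{equation}\label{eq:goal}
\E\int|\tilde u-u|^\alpha\lesssim\int(Ne_N)^\alpha,\qquad\text{where }u=Nf,\quad\tilde u=N\tilde f.
\end{equation}
All cubes in this appendix are dyadic. Put $\mu_R=\int_Ru$ and $\bar q_R=q_R\mathbf 1(n_R\geq5)$, so that $\tilde u=\bar q_R$ on each final cube $R$. By \eqref{eq:poly}, for all $q\in\Pi$,
\begin{equation}\label{eq:proj}
\sup_R|q_R-q|\leq C_0\frac{[\xi-q]_R}{|R|},\qquad\sup_R|q_R|\leq C_0\frac{n_R}{|R|}.
\end{equation}
We compare the final cubes with a deterministic reference partition. Lemma~\ref{lem:acc} controls final cubes that are larger than the reference cells. Lemmas~\ref{lem:reg} and~\ref{lem:light} control the others.

\subsection{Accepted cubes}

The following lemma is deterministic.

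\begin{lem}\label{lem:acc}
If $Q$ is accepted and $\mathcal P$ is any finite partition of $Q$ into cubes, then
\[
\sum_{A\in\mathcal P}\int_A|q_Q-q_A|^\alpha\lesssim W:=\sum_{A\in\mathcal P}n_A^{\alpha/2}|A|^{1-\alpha}.
\]
\end{lem}
\begin{proof}
Let $T$ be the tree of all cubes in $Q$ that contain a member of $\mathcal P$, and let $T^\circ=T\setminus\mathcal P$. Merging the members of $\mathcal P$ inside a cube without samples changes neither side. We may therefore assume that $n_R\geq1$ for all $R\in T^\circ$. We may also assume $\mathcal P\neq\{Q\}$. Write
\[
S_R=S_Q(R),\qquad a_R=\frac{n_Q|R|}{|Q|},\qquad v_R=a_R^{\alpha/2}|R|^{1-\alpha},\qquad\delta=d\left(1-\frac\alpha2\right)>0.
\]
Passing from a cube to its parent multiplies $v_R$ by $2^\delta$. Acceptance and \eqref{eq:proj} give $a_R/2\leq|R|q_Q\leq C_0a_R$ on $R$.

\textbf{Step 1: A matching inequality.} For $\mathcal A\subset T$, let $T(\mathcal A)$ be the set of cubes of $T$ that contain a member of $\mathcal A$. Suppose that numbers $D_R\geq0$ satisfy
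\begin{equation}\label{eq:hall}
\sum_{R\in\mathcal A}D_R\leq\lambda\,\#T(\mathcal A)\quad\text{for all }\mathcal A\subset T.
\end{equation}
We claim that
\begin{equation}\label{eq:gain}
\sum_{R\in T}2^{\delta D_R/\lambda}v_R\leq(2^\delta+4^\delta)\sum_{R\in T}v_R.
\end{equation}
Make $\lfloor D_R/\lambda\rfloor$ copies of each $R$, and join each copy to all cubes of $T$ that contain $R$. By \eqref{eq:hall}, every set of copies has at least as many neighbors as elements. Hall's theorem \cite{hall} then matches all copies to distinct cubes. This step is analogous to the passage from Carleson families to sparse families in \cite{ln}.

If $D_R\geq\lambda$, let $\phi(R)$ be the largest cube matched to a copy of $R$. The map $\phi$ is injective, and $\phi(R)$ lies at least $D_R/\lambda-2$ generations above $R$. Thus $2^{\delta D_R/\lambda}v_R\leq4^\delta v_{\phi(R)}$. If $D_R<\lambda$, then $2^{\delta D_R/\lambda}v_R\leq2^\delta v_R$. Summing proves \eqref{eq:gain}. By \eqref{eq:test}, it applies in particular to $D_R=S_R$.

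\textbf{Step 2: $\sum_Tv_R\lesssim W$.} Let $\kappa_1\geq4$ and $T_1=\{R\in T^\circ:a_R>\kappa_1n_R\}$. For $R\in T_1$ we have $a_R>\kappa_1$ and $[\xi-q_Q]_R\geq a_R/2-n_R\geq a_R/4$, so $S_R\geq\sqrt{\kappa_1}/6$. By \eqref{eq:gain}, a large enough constant $\kappa_1$ ensures
\[
(1+2^d)\sum_{T_1}v_R\leq\frac12\sum_Tv_R.
\]
Every member of $\mathcal P$ is a child of a cube of $T^\circ$, so $\sum_Tv_R\leq(1+2^d)\sum_{T^\circ}v_R$. It follows that $\sum_Tv_R\lesssim\sum_{T^\circ\setminus T_1}v_R$.

Each $R\in T^\circ\setminus T_1$ satisfies $\sum_{A\in\mathcal P,A\subset R}\min\{1,\kappa_1n_A/a_R\}\geq1$. Since $|R|^{1-\alpha}\leq|A|^{1-\alpha}$ for $A\subset R$,
\[
\sum_{T^\circ\setminus T_1}v_R\leq\sum_{A\in\mathcal P}|A|^{1-\alpha}\sum_{R\in T,\,R\supset A}a_R^{\alpha/2}\min\left\{1,\frac{\kappa_1n_A}{a_R}\right\}\lesssim W.
\]
The last step holds because the values $a_R$ in the inner sum form a geometric progression and $0<\alpha/2<1$.

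\textbf{Step 3: The error on each $A\in\mathcal P$.} By \eqref{eq:proj}, $\int_A|q_Q-q_A|^\alpha\lesssim I_A:=[\xi-q_Q]_A^\alpha|A|^{1-\alpha}$. Choose $\kappa_2\geq4C_0$ such that $2^dn^2\leq2^{\delta n/(2\lambda)}$ for all $n\geq\kappa_2$.

Case 1: $a_A\geq1$. Then $I_A\lesssim S_A^\alpha v_A\lesssim2^{\delta S_A/\lambda}v_A$. By \eqref{eq:gain} and Step 2, these terms sum to $\lesssim W$.

Case 2: $a_A<1$ and $n_A<\kappa_2$. Then $I_A\lesssim(n_A^\alpha+a_A^\alpha)|A|^{1-\alpha}\lesssim n_A^{\alpha/2}|A|^{1-\alpha}+v_A$. These terms also sum to $\lesssim W$.

Case 3: $a_A<1$ and $n_A\geq\kappa_2$. Let $l_A\geq1$ be the number of cubes $R\in T$ with $R\supset A$ and $a_R<1$. Since $a_Q\geq1$, we have $a_A\geq2^{-dl_A}$. Each of these cubes has $S_R\geq(n_R-C_0)/\sqrt2\geq n_R/2$. Put $D_A=n_Al_A/2$ for the cubes of this case, and $D_R=0$ for all other cubes. The cubes of this case are disjoint, so any family $\mathcal A$ of them satisfies
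\[
\sum_{A\in\mathcal A}D_A\leq\sum_{R\in T(\mathcal A),\,a_R<1}\frac{n_R}2\leq\sum_{R\in T(\mathcal A)}S_R\leq\lambda\,\#T(\mathcal A).
\]
Hence \eqref{eq:hall} holds. Moreover,
\[
I_A\lesssim n_A^\alpha a_A^{-\alpha/2}v_A\leq(2^dn_A^2)^{l_A}v_A\leq2^{\delta D_A/\lambda}v_A.
\]
Another use of \eqref{eq:gain} and Step 2 completes the proof.
\end{proof}

\subsection{Regular cubes}

Let $\kappa\geq16$ be a constant, fixed in the next lemma. Call a cube $Q$ \emph{light} if $\mu_Q\leq\kappa$. Call it \emph{regular} if $\mu_Q>\kappa$ and, with $g=\mu_Q/|Q|$ and some $q^*\in\Pi$,
\[
|u-g|\leq g/8\quad\text{and}\quad|u-q^*|\leq g/\sqrt{\mu_Q}\quad\text{on }Q.
\]
Let $O_Q$ be the event that $Q$ is examined in step (2) or strictly contains a root.

\begin{lem}\label{lem:reg}
There are $\kappa$ and $\lambda_0$, depending only on $d$ and $m$, such that for $\lambda\geq\lambda_0$, every regular $Q$ and every $\x\in Q$,
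\[
\E\left[|\tilde u(\x)-u(\x)|^2\mathbf 1(O_Q)\right]+\E|q_Q(\x)-u(\x)|^2+\E|\bar q_Q(\x)-u(\x)|^2\lesssim\frac{g^2}{\mu_Q}.
\]
\end{lem}
\begin{proof}
For $R\subset Q$, put $b_R=g|R|$ and $Z_R=[\xi-u]_R/\sqrt{1+b_R}$.

\textbf{Step 1: Deviations along trees.} Let $T$ be a finite family of subcubes of $Q$. Then $\frac12\sum_TZ_R$ is the maximum of $\int F\,d(\xi-u)$ over the $(2\dim\Pi)^{\#T}$ functions
\[
F=\frac12\sum_{R\in T}\frac{\pm\varphi_R\mathbf 1_R}{\sqrt{1+b_R}},
\]
where each $\varphi_R$ is one of the monomials in the definition of $[\cdot]_R$. If $R$ is the smallest member of $T$ containing $\y$, then
\[
|F(\y)|\leq\frac12\sum_{i\geq0}(1+2^ib_R)^{-1/2}\leq\begin{cases}2b_R^{-1/2}&\text{if }b_R\geq1,\\\frac12(5+\log_2(1/b_R))&\text{if }b_R<1.\end{cases}
\]
In both cases $e^{F(\y)}-1-F(\y)\lesssim1/b_R$. Since $\mu_R\leq2b_R$,
\[
\E e^{\int Fd(\xi-u)}=\left(1+\int(e^F-1)f\right)^Ne^{-\int Fu}\leq\exp\int(e^F-1-F)u\leq e^{C\#T}.
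\]
Consequently $\E\exp(\frac12\sum_TZ_R)\leq C_1^{\#T}$ with $C_1=C_1(d,m)$. In particular, $\E Z_R^4\lesssim1$.

There are at most $2^{2^dt}$ trees rooted at $Q$ with $t$ members. By Markov's inequality and a union bound, there is $\lambda_1=\lambda_1(d,m)\geq2$ such that for all $i\geq1$,
\begin{equation}\label{eq:dev}
\Pp\left(\text{some tree $T$ rooted at $Q$ has }\#T\geq i\text{ and }\sum_TZ_R>\lambda_1\#T\right)\leq2^{-4di}.
\end{equation}

Let $G(R)$ be the maximum of $\sum_{R'\in T}(Z_{R'}-\lambda_1)$ over trees rooted at $R$. It is attained almost surely, because $Z_{R'}\leq2$ for all small enough cubes. We have
\[
G(R)=Z_R-\lambda_1+\sum_{R'\text{ child of }R}\max\{G(R'),0\}.
\]
Let $Q=R_0\supset R_1\supset\cdots$ be the successive cubes containing $\x$. Let $E_i$ be the event that $G(R_j)>0$ for all $j<i$. On $E_i$, $i\geq1$, the recursion shows that a maximizing tree for $Q$ contains $R_0,\ldots,R_{i-1}$. Hence \eqref{eq:dev} gives $\Pp(E_i)\leq2^{-4di}$, which is also trivially true for $i=0$.

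\textbf{Step 2: A sufficient condition for acceptance.} Suppose $b_R\geq16$. Applying \eqref{eq:proj} with $q=q^*$ and using $b_R\leq\mu_Q$, we bound the first term in
\begin{equation}\label{eq:sup}
\sup_R|q_R-u|+\sup_R|\bar q_R-u|\leq C_2(1+Z_R)\frac g{\sqrt{b_R}},\qquad C_2=C_2(d,m).
\end{equation}
The second term differs from the first only if $n_R\leq4$. In that case $[\xi-u]_R\geq b_R/2$, so $Z_R\gtrsim\sqrt{b_R}$ and the bound still holds.

Put $C_3=C_2(1+\lambda_1)$, $\kappa=\max\{16,64C_3^2\}$ and $\lambda_0=2(\lambda_1+C_3)$. We claim that $R$ is accepted whenever $b_R\geq\kappa$ and $G(R)\leq0$. Indeed, $Z_R\leq\lambda_1$, so $|q_R-u|\leq C_3g/\sqrt{b_R}\leq g/8$ on $R$. Thus $q_R$ and its average $n_R/|R|$ lie in $[3g/4,5g/4]$. This gives $n_R\geq5$ and $q_R\geq n_R/(2|R|)$. For $R'\subset R$, we have
\[
[\xi-q_R]_{R'}\leq[\xi-u]_{R'}+C_3\sqrt{b_{R'}},\qquad n_R|R'|/|R|\geq3b_{R'}/4.
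\]
Therefore $S_R(R')\leq2(Z_{R'}+C_3)$, and $G(R)\leq0$ implies \eqref{eq:test} for $R$.

\textbf{Step 3: The error at $\x$.} Let $J$ be the last index with $b_{R_J}\geq\kappa$. Let $E'$ be the union of $E_{J+1}$ and the event that some child of $Q$ has no sample. Since $2^{-d(J+1)}\mu_Q<\kappa$,
\[
\Pp(E')\leq(\kappa/\mu_Q)^4+2^d\exp(-2^{-d-1}\mu_Q)\lesssim\mu_Q^{-4}.
\]
If $Q$ strictly contains a root, all its samples lie in that root, and $E'$ occurs. On $O_Q\setminus E'$, the cube $Q$ is therefore examined. By Step 2, the final cube containing $\x$ is then some $R_i$ with $i\leq J$, and $E_i$ occurs.

On $O_Q\cap E'$ we use $|\tilde u(\x)|^4\leq\sum_{i\geq0}|\bar q_{R_i}(\x)|^4$. The fifth factorial moment of $n_R$ is at most $\mu_R^5$, so $\E[n_R^4\mathbf 1(n_R\geq5)]\lesssim b_R^5$. By \eqref{eq:proj}, the sum has expectation $\lesssim g^4\sum_ib_{R_i}\lesssim g^4\mu_Q$. The Cauchy--Schwarz inequality and \eqref{eq:sup} now give
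\[
\E\left[|\tilde u(\x)-u(\x)|^2\mathbf 1(O_Q)\right]\lesssim\sum_{i=0}^J2^{-2di}\frac{g^22^{di}}{\mu_Q}+\mu_Q^{-2}g^2\mu_Q^{1/2}\lesssim\frac{g^2}{\mu_Q}.
\]
The other two terms in the lemma are bounded by \eqref{eq:sup} with $R=Q$.
\end{proof}

\subsection{A bound without smoothness}

By an orthant we mean a product of $d$ half-lines, each equal to $[0,\infty)$ or $(-\infty,0)$. Every cube lies in one orthant. Every orthant $Q$ strictly contains a root, so we take $O_Q$ to be the sure event.

\begin{lem}\label{lem:light}
If $Q$ is a cube or an orthant, then $\E\left[\mathbf 1(O_Q)\int_Q|\tilde u|^\alpha\right]\lesssim\int_Qu^\alpha$.
\end{lem}
\begin{proof}
On $O_Q$, each final cube that meets $Q$ lies in $Q$. By \eqref{eq:proj},
\[
\int_Q|\tilde u|^\alpha\lesssim\sum_{R\subset Q\text{ final},\,n_R\geq5}n_R\left(\frac{n_R}{|R|}\right)^{\alpha-1}.
\]
For $\alpha=1$ the sum is at most $n_Q$, which proves the lemma. For $\alpha>1$ it is at most a constant times
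\[
\sum_{i:\,\X_i\in Q}\ \sup_{R:\,\X_i\in R\subset Q}\left(\frac{n_R-1}{|R|}\right)^{\alpha-1}.
\]
Condition on $\X_i=\x$. As $R$ decreases through the cubes containing $\x$, the ratio $(n_R-1)/\mu_R$ is a nonnegative martingale with mean at most $1$. Its supremum $Y$ satisfies $\Pp(Y>t)\leq1/t$, and hence $\E Y^{\alpha-1}\leq1/(2-\alpha)$. For an orthant, this follows by starting from larger and larger cubes.

Let $u^*(\x)=\sup_{R:\,\x\in R\subset Q}\mu_R/|R|$. The expectation in the lemma is thus $\lesssim\int_Qu\,(u^*)^{\alpha-1}$. H\"older's inequality and the dyadic maximal inequality $\|u^*\|_{L^\alpha(Q)}\leq\frac\alpha{\alpha-1}\|u\|_{L^\alpha(Q)}$ complete the proof.
\end{proof}

\subsection{The reference partition}

We partition $\Rd$ into \emph{cells}. An orthant with $\mu_Q\leq\kappa$ is a single cell, which we also call light. In every other orthant, the cells are the maximal cubes among those that are light or regular.

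These maximal cubes exist. All cubes below some fixed size are light, because $u$ is integrable. Along an increasing sequence of cubes in such an orthant, the mass eventually exceeds $\kappa$, and the fraction of it that lies in one child tends to $1$. The cubes of the sequence are therefore eventually neither light nor regular.

Call a cube \emph{upper} if it strictly contains a cell. An upper cube is a finite union of cells and is not light. For each cell, put
\[
c(Q)=(1+\mu_Q)^{-\alpha/2}\int_Qu^\alpha.
\]

\begin{lem}\label{lem:cells}
We have $\sum_Qc(Q)\lesssim\int(Ne_N)^\alpha$. Moreover, the sum of $\mu_Q|Q|^{1-\alpha}$ over the bounded light cells is $\lesssim\sum_Qc(Q)$.
\end{lem}
\begin{proof}
For the first claim, we show that $e_N(\x)\geq\epsilon f(\x)/\sqrt{1+\mu_Q}$ on each cell $Q$, for a small constant $\epsilon$. Suppose that this fails at $\x\in Q$. Then there is an admissible $h$ with
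\[
\omega(\x,h)<\frac{\epsilon f(\x)}{\sqrt{1+\mu_Q}},\qquad u(\x)h^d>\frac{1+\mu_Q}{\epsilon^2}.
\]
Let $R\ni\x$ be the cube with $2\kappa(1+\mu_Q)\leq u(\x)|R|<2^{d+1}\kappa(1+\mu_Q)$. Then $|R|\lesssim\epsilon^2h^d$, so $R\subset B(\x,c_0h)$ for small $\epsilon$. By Lemma~\ref{lem:flat}, $|u-u(\x)|\leq u(\x)/20$ on $R$. Hence $\mu_R>\max\{\kappa,\mu_Q\}$, and $|u-g|\leq g/8$ on $R$ for $g=\mu_R/|R|$. In addition, some polynomial in $\Pi$ approximates $u$ on $R$ within $\epsilon u(\x)/\sqrt{1+\mu_Q}\lesssim\epsilon g/\sqrt{\mu_R}$. For small $\epsilon$, the cube $R$ is therefore regular. This forces $R\subset Q$, which contradicts $\mu_R>\mu_Q$.

The second claim is immediate for $\alpha=1$. Let $\alpha>1$. Each bounded cell is a child of an upper cube, so the sum is $\lesssim\sum_{R\text{ upper}}|R|^{1-\alpha}$. Each upper cube contains a minimal upper cube, and $|R|^{1-\alpha}$ decreases geometrically along ancestors. It thus suffices to sum over minimal upper cubes. The children of such a cube $R$ are cells, and one of them has $\mu_Q>2^{-d}\kappa$. For this child, Jensen's inequality gives
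\[
c(Q)\geq(1+\mu_Q)^{-\alpha/2}\mu_Q^\alpha|Q|^{1-\alpha}\gtrsim|R|^{1-\alpha}.
\]
Different cubes $R$ give different children, and the claim follows.
\end{proof}

\subsection{Completion of the proof}

If $O_Q$ fails for a cell $Q$, then $Q$ is disjoint from $\Omega$ or lies strictly inside a final cube $R$. If $Q$ is disjoint from $\Omega$, or if $n_R\leq4$, then $\tilde u=0=\bar q_Q$ on $Q$. Otherwise $R$ is accepted and upper, and we apply Lemma~\ref{lem:acc} to its partition into cells. This gives
\[
\int|\tilde u-u|^\alpha\lesssim\sum_Q\mathbf 1(O_Q)\int_Q|\tilde u-u|^\alpha+\sum_{Q\text{ bounded}}\left[\int_Q\left(|q_Q-u|^\alpha+|\bar q_Q-u|^\alpha\right)+n_Q^{\alpha/2}|Q|^{1-\alpha}\right],
\]
where both sums are over cells.

For a regular cell, $c(Q)\asymp\mu_Q^{\alpha/2}|Q|^{1-\alpha}$. By Lemma~\ref{lem:reg} and Jensen's inequality, all its terms have expectation $\lesssim c(Q)$.

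For a light cell, $c(Q)\asymp\int_Qu^\alpha$. Its term in the first sum has expectation $\lesssim c(Q)$ by Lemma~\ref{lem:light}. Since $\E n_Q^2\lesssim\mu_Q$, \eqref{eq:proj} shows that its term in the second sum has expectation $\lesssim c(Q)+\mu_Q|Q|^{1-\alpha}$.

Summing over the cells and applying Lemma~\ref{lem:cells} proves \eqref{eq:goal}, and hence the theorem.

\section{Proof of Theorem~\ref{thm:imp}}\label{app:imp}

Put
\[
n=\sqrt{\ln N},\qquad H=\ln^2N,\qquad M=\left\lceil N^{\frac1d\left(1-\frac1{2d}\right)}\right\rceil^d,\qquad V=\frac NM-n\left(1-\frac1H\right)\asymp N^{\frac1{2d}}.
\]
Divide a cube $S$ of volume $MV$ into $M$ cubic blocks of volume $V$. In the concentric cube of half the side length in each block, fix $J\asymp VH/n$ disjoint cubes of volume $n/H$. A vector $\z\in\{1,\ldots,J\}^M$ selects one of them in each block, which we call the peak of the block. Let $u_\z$ equal $H$ on the peaks, $1$ on the rest of $S$, and $0$ outside $S$. Then $f_\z=u_\z/N$ is a pdf, and $f_\z\leq1$.

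\textbf{Bound of the ideal error.} If $u_\z$ is constant on $B(\x,t)$, then $t$ is admissible and $\omega(\x,t)=0$. Since $\alpha\geq2$,
\[
(Ne_N(\x))^\alpha\leq u_\z^\alpha(\x)\min\left\{1,\frac1{u_\z(\x)t^d}\right\}\quad\text{for }\x\in S.
\]
Outside $S$ we have $e_N=0$. We use two elementary facts. First, $\min\{1,1/y\}\leq y^{-1/(2d)}$. Second, on a cube of volume $w$, the distance to the boundary raised to the power $-1/2$ has integral $\lesssim w^{1-1/(2d)}$.

These facts show that each peak contributes $\lesssim H^{\alpha-1}n^{1-1/(2d)}$ to $\int(Ne_N)^\alpha$. Outside the peaks, take $t$ to be the smallest of the distances to the boundary of $S$, to the peak of the same block, and to the other peaks. The first distance contributes $\lesssim(MV)^{1-1/(2d)}\leq M$ in total. The second contributes $\lesssim\ln N$ per block, because a peak has side length at most $1$. The third is at least $V^{1/d}/4$ and contributes $\lesssim1$ per block. As $H^{\alpha-1}\geq\ln N$,
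\begin{equation}\label{eq:idealub}
\int(Ne_N)^\alpha\lesssim MH^{\alpha-1}n^{1-\frac1{2d}}\quad\text{for every }\z.
\end{equation}

\textbf{Bound of the risk.} Let $\z$ be uniformly distributed. Fix a block $i$ and condition on the other coordinates. Let $\bar f$ be obtained from $f_\z$ by replacing it with its average on this block. Then $\bar f$ does not depend on $z_i$, and $N\bar f\geq1$ on the block. The Kullback--Leibler divergence therefore satisfies
\[
N\,D(f_\z\|\bar f)\leq\int_{\text{block }i}u_\z\ln u_\z=n\ln H.
\]
By Fano's inequality \cite{tsybakov}, every estimate of $z_i$ is wrong with probability at least $1-(n\ln H+\ln2)/\ln J$. This exceeds $1/2$ for large $N$.

Two values of $z_i$ give functions $u_\z$ at $L^\alpha$ distance $(2(H-1)^\alpha n/H)^{1/\alpha}$ on the block. Given $\hat f$, estimate $z_i$ by the candidate nearest to $N\hat f$ on the block. When this estimate is wrong, $N\hat f$ is at least half that distance from $u_\z$. Summing over the blocks gives
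\[
\max_\z\E\int|N\hat f-u_\z|^\alpha\gtrsim MH^{\alpha-1}n.
\]
The ratio of this bound to \eqref{eq:idealub} is $n^{1/(2d)}=(\ln N)^{1/(4d)}$. Taking the $\alpha$-th root proves the theorem.

\section{Proof of Theorem~\ref{thm:bdd}}\label{app:bdd}

\textbf{Upper bound.} Let $\x\in S$ and $t=\min\{\Delta(\x),1\}$. We have $p_\x(\x)=f(\x)\geq f_{\min}$, and $|p_\x|\leq f_{\max}+L$ on $B(\x,t)$. By \eqref{eq:poly} and condition (b), every $h\leq ct$ is admissible for a small constant $c$. Taking $h=c\min\{\Delta(\x),N^{-1/(2s+d)}\}$ gives
\[
e_N(\x)\lesssim N^{-\theta}+\min\{1,(N\Delta^d(\x))^{-1/2}\}.
\]
Also $e_N=0$ outside $S$, and $|S|\leq1/f_{\min}$. Splitting $S$ at the values $\Delta=2^jN^{-1/d}$ and using (c),
\[
\int e_N^\alpha\lesssim N^{-\alpha\theta}+N^{-\frac1d}\sum_{j\geq0:\,2^j\leq N^{1/d}}2^{j(1-\alpha d/2)}\lesssim N^{-\alpha\theta}+N^{-\frac1d}+N^{-\frac\alpha2}(1+\ln N).
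\]
Since $\theta<1/2$, Theorem~\ref{thm:main} gives \eqref{eq:bdd}.

If $2\theta>1/d$, pick $\alpha'\in[1,2)$ with $\alpha'\theta\geq1/d$. For $\alpha\geq2$, the $\alpha$-th power of the error of the clipped estimator is at most $f_{\max}^{\alpha-\alpha'}|\hat f_*-f|^{\alpha'}$. Its expected integral is $\lesssim N^{-1/d}$, as required.

\textbf{Lower bound.} We use Assouad's lemma \cite{tsybakov} in the following form. Let $B_1,\ldots,B_M$ be disjoint sets, and let $f_\vv$, $\vv\in\{-1,1\}^M$, be pdfs whose restriction to $B_i$ depends only on $v_i$. Suppose that whenever $\vv$ and $\vv'$ differ only in coordinate $i$, we have $\int_{B_i}|f_\vv-f_{\vv'}|^\alpha\geq\delta_i$, and the two laws of the $N$ samples have total variation distance at most $1-c$. Then every estimator satisfies
\begin{equation}\label{eq:assouad}
\max_\vv\risk^\alpha(\hat f,f_\vv)\geq c\,2^{-\alpha}\sum_i\delta_i.
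\end{equation}
The condition on the laws holds with some $c>0$ if $N\int(f_\vv-f_{\vv'})^2/f_{\vv'}\lesssim1$.

First, divide $(0,1)^d$ into cubes of side $h\asymp N^{-1/(2s+d)}$ with lower corners $\x_i$. Fix a nonzero smooth function $\zeta$ with integral zero and compact support in $(0,1)^d$. For a small constant $\epsilon$, the pdfs $1+\epsilon h^s\sum_iv_i\zeta((\x-\x_i)/h)$ on $(0,1)^d$ belong to $\Sigma_A$. Since $Nh^{2s+d}\lesssim1$, \eqref{eq:assouad} gives a lower bound of order $h^{\alpha s}\asymp N^{-\alpha\theta}$.

Second, let $b=1/\lceil(2N)^{1/d}\rceil$. Tile two opposite faces of $[0,1]^d$ by $M=b^{1-d}$ tiles of side $b$ each. For each $i$, attach an exterior cube of side $b$ to the $i$-th tile of one of these faces, chosen by $v_i$. Let $f_\vv$ be uniform on the interior of the resulting set, whose volume is $1+b$. Its boundary consists of $O(b^{1-d})$ faces of side $b$, which gives (c) for $t\leq b$. The boundary lies within distance $b$ of that of the unit cube, which gives (c) for $t>b$. With probability at least $1/2$ no sample falls in the $i$-th attached cube, so the total variation distance is at most $1/2$. Here $\delta_i\asymp b^d$, and \eqref{eq:assouad} gives a lower bound of order $b\asymp N^{-1/d}$.

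\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

\textbf{Upper bound.} Put $n=Nf(\x)r^d(\x)$. If $n<1$, we use $e_N(\x)\leq f(\x)$. Otherwise, note that $p_\x(\x)=f(\x)$ and $|p_\x|\leq2Lf(\x)$ on $B(\x,r(\x))$. By \eqref{eq:poly} and Assumption~\ref{ass:scale}, every $h\leq cr(\x)$ is admissible for a small constant $c$. The choice $h=cr(\x)n^{-1/(2s+d)}$ gives $e_N(\x)\lesssim f(\x)n^{-\theta}$. Theorem~\ref{thm:main} now yields \eqref{eq:local}. For $f\in\Sigma(f_0)$, we also have $\Phi_N(f,r)\lesssim\Phi_N(f_0,r)$.

\textbf{Construction for the lower bound.} On $\{f_0>0\}$, define
\[
a(\x)=\min\{1,(Nf_0(\x)r^d(\x))^{-\theta}\},\qquad h(\x)=\tfrac13r(\x)a^{1/s}(\x),
\]
so that $Nf_0a^2h^d\leq1$. Let $F$ be a compact subset of $\{f_0>0\}$. By compactness and the Vitali covering lemma, there are finitely many disjoint balls $B_i=B(\x_i,h_i)$, with $h_i=h(\x_i)$, whose triples cover $F$. Put $a_i=a(\x_i)$. By \eqref{eq:comp},
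\begin{equation}\label{eq:cover}
\int_Ff_0^\alpha a^\alpha\lesssim\sum_if_0^\alpha(\x_i)a_i^\alpha h_i^d.
\end{equation}

Fix nonzero smooth functions $\zeta_+,\zeta_-\geq0$ with disjoint compact supports in $B(\mathbf 0,1)$. Let $\zeta_i(\x)=(\zeta_+-c_i\zeta_-)((\x-\x_i)/h_i)$, where $c_i$ is chosen so that $\int f_0\zeta_i=0$. By \eqref{eq:comp}, $c_i\asymp1$. Define
\begin{equation}\label{eq:pert}
w_\vv=\epsilon\sum_iv_ia_i\zeta_i,\qquad f_\vv=f_0(1+w_\vv).
\end{equation}
For a small constant $\epsilon$, these are pdfs between $f_0/2$ and $2f_0$.

\textbf{Verification of Assumption~\ref{ass:scale}.} Fix $\x$ with $r(\x)>0$, and use the coordinate $\z=(\y-\x)/r(\x)$ on the unit ball. If $B_i$ meets $B(\x,r(\x))$, then $r(\x_i)\asymp r(\x)$ by \eqref{eq:comp}. In the new coordinate, the $i$-th term of $w_\vv$ has width $b_i=h_i/r(\x)\lesssim1$ and amplitude $\lesssim\epsilon b_i^s$.

Let $j=\lceil s\rceil-1$. The derivatives of each such term up to order $j$ are $O(\epsilon)$, and those of order $j$ are $(s-j)$-H\"older with constant $O(\epsilon)$. The same holds for $w_\vv$, because the supports are disjoint. Hence the Taylor polynomial $p$ of $w_\vv$ of degree $j$ at $\z=\mathbf 0$ has coefficients $O(\epsilon)$, and $|w_\vv-p|\lesssim\epsilon\norm\z^s$.

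The polynomial $p_\x$ for $f_0$ is bounded by $2L_0f_0(\x)$ on the unit ball, so its coefficients are $O(f_0(\x))$. Write
\[
f_0w_\vv=(f_0-p_\x)w_\vv+p_\x(w_\vv-p)+p_\x p.
\]
The first two terms, and the monomials of degree at least $s$ in the third, are $O(\epsilon f_0(\x)\norm\z^s)$. Thus $f_\vv$ differs from a polynomial of degree less than $s$ by at most $(L_0+O(\epsilon))f_0(\x)\norm\z^s$. Since $f_\vv/f_0=1+O(\epsilon)$ and $L_0<L$, both inequalities of Assumption~\ref{ass:scale} hold for small $\epsilon$. Hence $f_\vv\in\Sigma(f_0)$.

\textbf{Bound of the risk.} If $\vv$ and $\vv'$ differ only in coordinate $i$, then
\[
N\int\frac{(f_\vv-f_{\vv'})^2}{f_{\vv'}}\lesssim Nf_0(\x_i)a_i^2h_i^d\leq1,\qquad\int_{B_i}|f_\vv-f_{\vv'}|^\alpha\gtrsim f_0^\alpha(\x_i)a_i^\alpha h_i^d.
\]
By \eqref{eq:assouad} and \eqref{eq:cover}, every estimator has $\max_\vv\risk^\alpha(\hat f,f_\vv)\gtrsim\int_Ff_0^\alpha a^\alpha$. The supremum of this integral over $F$ is $\Phi_N(f_0,r)$.

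\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\textbf{Upper bound.} On the set $\{e^{-j-1}<f\leq e^{-j}\}$ we have $r\asymp(1+j)^{-\tau}$. By \eqref{eq:tail}, the integral of $f^\alpha$ over this set is $\lesssim e^{-j(\alpha-1+\beta)}=e^{-j\alpha\eta}$. Therefore
\begin{equation}\label{eq:series}
\Phi_N(f,r)\lesssim\sum_{j\geq0}e^{-j\alpha\eta}\min\left\{1,\left(\frac{e^j(1+j)^{d\tau}}N\right)^{\alpha\theta}\right\}.
\end{equation}
Let $j_*$ be the first index with $e^j(1+j)^{d\tau}\geq N$. Then $j_*\asymp\ln N$ and $e^{-j_*}\asymp(\ln N)^{d\tau}/N$. The series is of order
\[
N^{-\alpha\theta}\sum_{j<j_*}e^{j\alpha(\theta-\eta)}(1+j)^{d\tau\alpha\theta}+e^{-j_*\alpha\eta}.
\]
The sum here is of the order of its last term if $\eta<\theta$, of order $j_*^{1+d\tau\alpha\theta}$ if $\eta=\theta$, and of order $1$ if $\eta>\theta$. In each case the series in \eqref{eq:series} is $\asymp\psi_N^\alpha$, and \eqref{eq:local} gives the upper bound.

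\textbf{Lower bound.} Let $f_0(\x)\propto(b^2+\norm\x^2)^{-d/(2(1-\beta))}$, with $b$ so large that $f_0\leq1/2$. Then $\int_{\{f_0<t\}}f_0\lesssim t^\beta$ for all $t>0$. For all large $j$, the integral of $f_0^\alpha$ over $\{e^{-j-1}<f_0\leq e^{-j}\}$ is $\asymp e^{-j\alpha\eta}$. With $r=2^\tau r_0(1+\ln(1/f_0))^{-\tau}$, the calculation above therefore gives $\Phi_N(f_0,r)\gtrsim\psi_N^\alpha$.

The scale $r$ is bounded, $\ln f_0$ is Lipschitz, and each derivative of $f_0$ is bounded by a multiple of $f_0$. Hence \eqref{eq:comp} holds, and so does Assumption~\ref{ass:scale} with some $L_0$. Every $f\in\Sigma(f_0)$ satisfies \eqref{eq:tail} for large $C_d$. It also satisfies
\begin{equation}\label{eq:log}
1+\ln\frac1f\geq\frac12\left(1+\ln\frac1{f_0}\right),
\end{equation}
so that $r_0(1+\ln(1/f))^{-\tau}\leq r$. Assumption~\ref{ass:scale} remains true when the scale is decreased. Thus $\Sigma(f_0)\subset\Sigma(s,\tau,\beta)$ for $L>L_0$, and Theorem~\ref{thm:local} gives the lower bound.

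\textbf{The class $\Sigma_B$.} Let $f\in\Sigma_B$ and fix $\x$. Put $l=1+\ln(1/f(\x))$, $r=(2C_cl)^{-1/2}$ and $f_+=\sup_{B(\x,r)}f$. The function $t(1+\ln(1/t))$ increases on $(0,1]$, and $f_+\geq f(\x)$. Hence $\norm{\nabla^2f}_{op}\leq C_cf_+l$ on $B(\x,r)$. For $\y$ in this ball,
\[
f(\y)\leq f(\y)+f(2\x-\y)\leq2f(\x)+C_cf_+lr^2=2f(\x)+\frac{f_+}2,
\]
which gives $f_+\leq4f(\x)$. The remainder of the first order Taylor expansion at $\x$ is then at most $f(\x)\norm{\y-\x}^2/r^2$. This shows that $\Sigma_B\subset\Sigma(2,1/2,\beta)$ with $L=4$ and $r_0=(2C_c)^{-1/2}$, and the upper bound follows.

For the lower bound, use the pdfs \eqref{eq:pert} with the above $f_0$, with $s=2$ and with $r=(1+\ln(1/f_0))^{-1/2}\leq1$. They are smooth, and $\norm{\nabla w_\vv}\lesssim1/r$ and $\norm{\nabla^2w_\vv}_{op}\lesssim1/r^2$. By the product rule and \eqref{eq:log},
\[
\norm{\nabla f_\vv}+\norm{\nabla^2f_\vv}_{op}\lesssim\frac{f_0}{r^2}\lesssim f_\vv\left(1+\ln\frac1{f_\vv}\right).
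\]
Thus \eqref{eq:SB} and \eqref{eq:tail} hold for large enough $C_b$, $C_c$ and $C_d$. The bound in Appendix~\ref{app:local} uses only these pdfs, so it applies to $\Sigma_B$.

\end{document}
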